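# A PINN ON WHICH SCALED MUON NEARLY ATTAINS THE √WIDTH GRADIENT BOUND IN TWO STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scaled MUON trains physics-informed neural networks (PINNs) with updates whose operator norms do not grow with the width $m$. In this geometry, the gradient of a first-order PINN objective is $O(\sqrt m)$. That bound covers all weights in a norm ball, so one may hope that training from random initialization does much better. We give an example where it does not.

The example is a one-dimensional Poisson problem, written as a first-order system and solved by a bias-free tanh network with two hidden layers. The initialization is Gaussian, with a large hidden gain and a small first-layer scale. These scales and the two small learning rates are independent of $m$. The matrix sign is exact or computed by polylogarithmically many Newton–Schulz steps.

With probability arbitrarily close to one, a single step gives some neuron a backward signal of size $m^{1/2-\varepsilon}$, for every batch size above a power of $\log m$. With batch size $m^\nu$, $0<\nu<1$, a second step raises the gradient norm to $m^{(1-\nu)/2-\varepsilon}$ at some point of the domain. The exponent $1/2$ therefore cannot be lowered, even along the optimizer's own trajectory.

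## 1 INTRODUCTION

Neural networks are now a common tool for solving differential equations, most often through the residual losses of PINNs (Raissi et al., 2019). Making these networks wider does not reliably make them easier to train. The paper *Unveiling Scaling Laws of PINNs under Non-Euclidean Geometry*, cited below as [SL], addresses this with Scaled MUON, which performs steepest descent in a rescaled operator norm on every layer.

The stability analysis of [SL] rests on its Theorem 2. If the weights have bounded operator norms, then an objective depending on the network and its first derivatives at a bounded input has a gradient of dual norm $O(\sqrt m)$. Xu, Li & Lu (2026) obtain the same order for the smoothness constant. Both estimates lose $\sqrt m$ because a vector of bounded RMS norm may be concentrated on one coordinate. A Gaussian network has no such concentration, which suggests a question:

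*Can the factor $\sqrt m$ be removed for the weights that Scaled MUON actually visits from a Gaussian initialization?*

We show that in general it cannot, and that the matrix sign creates the concentration.

| Quantity | At initialization | On a norm ball | In our example |
|---|---|---|---|
| Largest backward signal | $\operatorname{polylog}m$ | $O(\sqrt m)$ | $\ge m^{1/2-\varepsilon}$ after one step |
| Parameter Hessian of the output | | $O(\sqrt m)$ | $\ge m^{1/2-\varepsilon}$ after one step |
| Largest first-layer weight | $O(\sqrt{\log m})$ | $O(\sqrt m)$ | $\ge m^{(1-\nu)/2-\varepsilon}$ after two steps |
| First-order PINN gradient | $\operatorname{polylog}m$ | $O(\sqrt m)$ | $\ge m^{(1-\nu)/2-\varepsilon}$ after two steps |

Table 1: Suprema over the domain. The last column holds under the assumptions of Theorem 2.

### 1.1 RELATED WORKS

**Operator-Norm Optimizers.** MUON (Jordan et al., 2024) is steepest descent in the spectral norm (Bernstein & Newhouse, 2024). Its width scaling is usually justified by the spectral condition of Yang, Simon & Bernstein (2023). The closest results to ours are the worst-case estimates of [SL] and Xu, Li & Lu (2026). We know of no earlier result reaching their exponent along a trajectory from random initialization.

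**Infinite-Width Limits.** With batch size and number of steps fixed, maximal-update training has a limit with coordinates of order one (Yang & Hu, 2021). Qiu et al. (2025) extend this analysis to matrix-preconditioned methods and observe finite-width deviations at large batch sizes. In our example the batch grows with the width, and the spectral condition holds while coordinates grow polynomially.

**Non-Uniform Updates.** Dewulf et al. (2026) connect MUON's row leverage scores with dead neurons in trained models. We prove a complementary effect, in which very few neurons receive a fixed share of the backward signal.

### 1.2 CONTRIBUTION

- For a large hidden gain, we show that the first orthogonalized gradient maps a backward vector of constant size almost entirely onto $m^\varepsilon$ neurons. The batch may have any size above a power of $\log m$, including sizes above $m$.
- For a small first-layer scale and small fixed learning rates, we follow the algorithm for two steps, with any momentum in $[0,1)$. This gives the lower bounds of Table 1.

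**Notations.** Put $\ell=\log m$. On $\mathbb C^m$, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ average over coordinates, so $\|\cdot\|=\|\cdot\|_2$ is the RMS norm. For an $m\times2$ matrix they apply to the vector of row lengths. For a square matrix, $\|\cdot\|$ is the spectral norm. The Euclidean norm is $|\cdot|$, and $1_J$ restricts a vector to the coordinates in $J$. The mean over $[0,\pi]$ is $\mathbb E_x$. "Whp" means with probability tending to one. We write $X\prec Y$ if whp $|X|\le\ell^CY$ for an absolute constant $C$.

## 2 OVERVIEW OF THE POISSON PINN

Consider $u''=-\sin x$ on $[0,\pi]$ with zero boundary values. With $u_2=u$ and $u_1=u'$, the residuals are
$$R_1=u_1'+\sin x,\qquad R_2=u_2'-u_1 .$$
Let $\sigma=\tanh$ and use the periodic embedding $e(x)=(\cos(x+\frac\pi4),\sin(x+\frac\pi4))$. The network is
$$h=\sigma(we),\qquad z=Wh,\qquad u_c=\langle a_c,\sigma(z)\rangle\quad(c=1,2),$$
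where $w\in\mathbb R^{m\times2}$ has rows $w_j$, $W\in\mathbb R^{m\times m}$ and $a_c\in\mathbb R^m$. Its backward signals are
$$\delta_c=a_c\odot\sigma'(z),\qquad \beta_c=W^\top\delta_c .$$
Under $x\mapsto x+\pi$, the functions $h,z,u_c$ change sign, while $\delta_c,\beta_c$ do not. One boundary term therefore suffices:
$$\mathcal L=\tfrac12P_1[R_1^2]+\tfrac12P_2[R_2^2]+\tfrac\lambda2u_2(0)^2 .$$
Here $\lambda>0$, and $P_1,P_2$ average over two independent samples of $n$ uniform points, redrawn at every step. The initial weights are independent, with
$$w_j\sim N(0,s^2I_2),\qquad W_{ij}\sim N(0,g^2/m),\qquad a_{c,i}\sim N(0,1).$$

## 3 METHODOLOGY

In these coordinates the block norm of [SL] is
$$\|\Theta\|_{\rm block}=\max_r\|w_{\cdot r}\|+\|W\|+\max_c\|a_c\| .$$
Let $\mathcal G_t$ be the loss gradient used at step $t$. With momentum $\alpha\in[0,1)$, the first two directions of Scaled MUON are positive multiples of $\mathcal G_1$ and $\mathcal G_2+\frac{\alpha^2}{1+\alpha}\mathcal G_1$. Each column of the $w$-block and each $a_c$-block is normalized to RMS norm one. The $W$-block is orthogonalized. The result is multiplied by $\eta_t$ and subtracted from the weights.

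**Orthogonalization.** We allow any map that keeps the singular vectors of a matrix $G$ and replaces each singular value $t$ by $f(t/\|G\|_F)$, where
$$f(0)=0,\qquad 0\le f\le2,\qquad |f-1|\le 1/m\ \text{ on }[e^{-\ell^6},1].\tag{1}$$
This includes the exact matrix sign. It also includes $\ell^7$ or more Newton–Schulz steps (Appendix B).

From now on, $G$ is the $W$-block of $\mathcal G_1$ and $U$ is its orthogonalization.

## 4 WHY DOES THE WIDTH FACTOR SURVIVE TRAINING?

For $\varepsilon\in(0,1)$, let
$$J=\{j:\ |w_j|^2>2(1-\varepsilon)s^2\ell\}$$
be the set of first-layer neurons with the largest initial weights. Whp $|J|=(1+o(1))m^\varepsilon$.

**Theorem 1** (Localization by the Matrix Sign). *There are absolute constants $g_0,C_0$ with the following property. Fix $g\ge g_0$, $s\in(0,1]$, $\lambda>0$ and $\varepsilon\in(0,1)$, and let $n\ge\ell^{C_0}$. Then for some $c>0$, whp the vector $v=U^\top\delta_2(0)$ satisfies*
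$$\big|\,\|v\|-\|\delta_2(0)\|\,\big|\le m^{-c},\qquad \|1_{J^c}v\|\le m^{-c}.$$

The norm $\|\delta_2(0)\|$ tends to a positive constant, so some entry of $v$ has size at least of order $m^{(1-\varepsilon)/2}$.

**Why does the sign localize?** At initialization only $R_1$ is large. Every term of the gradient involving $\delta_2$ carries a factor of about $m^{-1/2}$. The matrix sign removes this factor, but it must pair $\delta_2(0)$ with feature directions that the first equation has not already used. These directions have very high frequency, and only the steepest neurons supply such frequencies.

**Theorem 2** (Scale of the Gradient along Training). *Fix $g\ge g_0$ and a sufficiently small $s>0$, depending on $g$. Fix $\lambda>0$, $\alpha\in[0,1)$ and $\theta>0$. Choose $\eta_1>0$ sufficiently small, and then $\eta_2>0$ sufficiently small. These choices do not depend on $m,n,\varepsilon$ or $\nu$. For every $\varepsilon>0$ and all large $m$, each statement below holds with probability at least $1-\theta$.*

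1. *Let $n\ge\ell^{C_0}$. After one step,*
$$\max_j\min_x|\beta_{2,j}(x)|\ge m^{1/2-\varepsilon},\qquad \sup_x\sup_{\|\Delta\|_{\rm block}\le1}|\nabla^2_\Theta u_2(x)[\Delta,\Delta]|\ge m^{1/2-\varepsilon}.$$
2. *Let $n=\lceil m^\nu\rceil$ with fixed $\nu\in(0,1)$. After two steps,*
$$\max_j|w_j|\ge m^{(1-\nu)/2-\varepsilon},\qquad \sup_x\|\nabla_\Theta u_2'(x)\|_{{\rm block},*}\ge m^{(1-\nu)/2-\varepsilon}.$$

**Remark 1.** Both iterates have bounded block norm, and $u_2'(x)$ is a linear function of the network's input gradient. It is therefore an objective of the kind treated in Theorem 2 of [SL]. Since $\nu$ and $\varepsilon$ are arbitrary, **no bound $O(m^\gamma)$ with $\gamma<1/2$ holds along training for all batch sizes.**

## 5 CONCLUSION

Random initialization and the spectral condition do not keep Scaled MUON away from the worst part of its norm ball. In our example, one step nearly attains the smoothness exponent and two steps nearly attain the gradient exponent.

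The results are asymptotic and concern the worst point of the domain. They do not show that the training loss increases, and they do not contradict the experiments of [SL]. We have not treated unit gain, equal learning rates or a fixed number of Newton–Schulz steps.

## A PROOF OF THE THEOREMS

### A.1 PRELIMINARY ON THE INITIAL NETWORK

Let $Z$ be the centered stationary Gaussian process with covariance $g^2\mathbb E[h_j(x)h_j(x')]$.

**Lemma 1.** *Whp the following hold uniformly in $x,x'$, with an absolute $C$.*

(a) *$\|W\|\le3g$, $\max_j|w_j|\le2s\sqrt\ell$, $\|a_c\|_8\le2$, and*
$$\|w\|_8\le Cs,\quad \|z\|_8+\|z'\|_8\le Cgs,\quad \|\beta_c\|_8\le Cg,\quad \|\beta_c\|_\infty\le Cg\sqrt\ell .$$

(b) *All entries of $a_c,h,z,\delta_c,\beta_c$ and $W^\top[\sigma(z(x'))\odot\sigma'(z(x))]$ are $\prec1$.*

(c) *$u_c(x)$ and $\langle\delta_1(x),\delta_2(x')\rangle$ are $\prec m^{-1/2}$.*

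(d) *The kernels $\langle h(x),h(x')\rangle$, $\langle\sigma(z(x)),\sigma(z(x'))\rangle$ and $\langle\delta_1(x),\delta_1(x')\rangle$ differ by $\prec m^{-1/2}$ from the second-moment kernels of $h_j$, $\sigma(Z)$ and $\sigma'(Z)$.*

*Parts (b)–(d) also hold for derivatives up to order two in each variable.*

*Proof.* The bounds on the weights are standard. Fix $x,x'$. Given $w$, the $z_i$ are i.i.d. Gaussian processes. Given $w,W$, the quantities $u_c,\beta_c$ are centered Gaussian, as is $\langle\delta_1,\delta_2\rangle$ given also $a_1$. Gaussian tails and concentration of norms give (a), (c) and all of (b) except its last vector.

Given $w$, each entry of that vector is a sum of $m$ i.i.d. terms with mean $\prec1/m$, by Gaussian integration by parts. Each term is at most $m^{-1/2}$ times a polynomial in absolute values of Gaussians. Truncation and Hoeffding's inequality give the bound. The same argument concentrates the kernels in (d) around their means, taken conditionally on $w$ for the last two. These conditional means are locally Lipschitz in the covariance of $z_i$ and its derivatives, by Gaussian interpolation.

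All these bounds can be taken to fail with probability $m^{-C}$ for any fixed $C$. A polynomially fine net makes them uniform. ∎

The parameter gradients are
$$m\nabla_{a_c}u_c=\sigma(z),\qquad \nabla_Wu_c=\delta_ch^\top/m,\qquad m\nabla_{w_j}u_c=\beta_{c,j}\,\sigma'(w_j\cdot e)\,e .$$
Moreover $\nabla\mathcal L=\Lambda_1(\nabla u_1)+\Lambda_2(\nabla u_2)$, where
$$\Lambda_1\phi=P_1[R_1\phi']-P_2[R_2\phi],\qquad \Lambda_2\phi=P_2[R_2\phi']+\lambda u_2(0)\phi(0).$$
Put $\Lambda_*\phi=P_1[\phi'\sin x]$. Simultaneously for all $\phi$ with values in any normed space,
$$\|\Lambda_1\phi-\Lambda_*\phi\|+\|\Lambda_2\phi\|\prec m^{-1/2}\|\phi\|_{C^1},\qquad \|\Lambda_*\phi+\mathbb E_x[\phi\cos x]\|\prec n^{-1/2}\|\phi\|_{C^2}.\tag{2}$$
The first bound is Lemma 1(c). The second follows by integration by parts, since the empirical distribution function has uniform error $\prec n^{-1/2}$. We choose $C_0$ so large that each of the finitely many errors $\prec n^{-1/2}$ below is $o(1)$.

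For $t\in\mathbb R^m$ write $p_t(x)=\langle t,h(x)\rangle$. For a scalar function $p$ write $Ap=\Lambda_1(\delta_1p)+\Lambda_2(\delta_2p)$. Then
$$Gt=Ap_t,\qquad G^\top y=\sum_c\Lambda_c(\langle y,\delta_c\rangle h),\qquad \|GU^\top y\|\le2\|G^\top y\|.\tag{3}$$

### A.2 LOCALIZATION BY THE MATRIX SIGN

#### A.2.1 High Frequencies Belong to Steep Neurons

Expand $h=\sum_{k\text{ odd}}\hat h_ke^{ikx}$. Write $w_j\cdot e(x)=\rho_j\sin(x-\vartheta_j)$, where $\vartheta_j$ is uniform and independent of $\rho_j=|w_j|$. With $b_q=(q+\frac12)\pi$, we have
$$\tanh t=\sum_{q\ge0}\frac{2t}{t^2+b_q^2},\qquad \sum_{k>0\text{ odd}}e^{-kd}\sin kx=\frac{\cosh d\,\sin x}{2(\sinh^2d+\sin^2x)} .$$
It follows that $|\hat h_{k,j}|=c_k(\rho_j)$, where
$$c_k(\rho)=2\sum_{q\ge0}\frac{e^{-|k|\operatorname{arsinh}(b_q/\rho)}}{\sqrt{\rho^2+b_q^2}} .$$
Put $d(\rho)=\operatorname{arsinh}(\pi/(2\rho))$. Since $c_1\le1$,
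$$\frac{2e^{-|k|d(\rho)}}{\rho+2}\le c_k(\rho)\le e^{-(|k|-1)d(\rho)} .\tag{4}$$
In particular, by Lemma 1(a),
$$\|\hat h_k\|_\infty\le e^{-(|k|-1)/(2s\sqrt\ell)} .\tag{5}$$

Let $r_\gamma=s\sqrt{2\gamma\ell}$, so that $\mathbb P(\rho>r_\gamma)=m^{-\gamma}$. Fix $1-\varepsilon<\gamma_1<\gamma_2<1$ and define
$$B=\{j:\rho_j\le r_{\gamma_2}\},\qquad \mu_k^2=\mathbb E[c_k(\rho)^2;\rho\le r_{\gamma_2}],\qquad \psi_k=\hat h_k/\mu_k .$$
Let $V$ be the span of the $\hat h_k$ with odd $|k|\le\ell^6$.

**Lemma 2.** *For some $c>0$, whp:*

(a) *The Gram matrix of the $1_B\psi_k$, for odd $|k|\le\ell^6$, is within $m^{-c}$ of the identity. Also $\mu_k\ge m^{-1}e^{-|k|}$.*

(b) *Every real $t\in V$ satisfies $\|1_{J^c}t\|\le m^{-c}\|t\|+m^2\|p_t\|_\infty$.*

*Proof.* Restrict the expectation defining $\mu_k$ first to $[r_{\gamma_1},r_{\gamma_2}]$ and then to $[r_{\gamma_2}-\ell^{-6},r_{\gamma_2}]$. By (4), uniformly in $|k|\le\ell^6$,
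$$\mu_k^2\ge m^{-\gamma_1-o(1)}e^{-2|k|d(r_{\gamma_1})},\qquad \sup_{\rho\le r_{\gamma_2}}c_k(\rho)^2\le m^{\gamma_2+o(1)}\mu_k^2 .\tag{6}$$
The Gram matrix has mean $I$, because the phases are uniform. Its entries have variance at most $m^{\gamma_2-1+o(1)}$. Chebyshev's inequality proves (a).

Set $k_*=\lceil r_{\gamma_1}^3/(\pi s^2)\rceil$. Then $k_*d(r_\gamma)/\ell\to\gamma_1^{3/2}\gamma^{-1/2}$, locally uniformly in $\gamma>0$. The function
$$I(\gamma)=\gamma+2\gamma_1^{3/2}\gamma^{-1/2}$$
has its unique minimum $3\gamma_1$ at $\gamma_1$. Write $\rho=r_T$, where $T$ has density $\ell m^{-\gamma}$.

Consider two cases: $|k|\le k_*$ with $S=(\gamma_2,\infty)$, and $|k|>k_*$ with $S=(0,1-\varepsilon]$. In both, (4), (6) and the monotonicity of $d$ give
$$\mathbb E[|\psi_{k,j}|^2;T\in S]\le m^{\gamma_1+o(1)}\,\mathbb E\big[e^{2k_*(d(r_{\gamma_1})-d(\rho))};T\in S\big]\le m^{3\gamma_1-\inf_SI+o(1)} .$$
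The exponent is negative. By Markov's inequality, whp
$$\sum_{|k|\le k_*}\|1_{B^c}\psi_k\|^2+\sum_{k_*<|k|\le\ell^6}\|1_{J^c}\psi_k\|^2\le m^{-2c}.\tag{7}$$

Let $t=\sum\xi_k\psi_k$. By (a), $|\xi|\le2\|t\|$. For $|k|\le k_*$, part (a) and (7) give $\langle t,\psi_k\rangle=\xi_k+O(m^{-c}\|t\|)$. For the same $k$, (6) gives
$$|\langle t,\psi_k\rangle|\le\|p_t\|_\infty/\mu_k\le m^{3/2}\|p_t\|_\infty .$$
Now restrict $t$ to $J^c\subset B$. Bound its frequencies $|k|\le k_*$ by (a) and the others by (7). This proves (b), after decreasing $c$. ∎

#### A.2.2 The First Equation Uses the Low Frequencies

Let $\mathcal T_K$ be the real trigonometric polynomials whose frequencies are odd and at most $K$.

**Lemma 3.** *There is an absolute $c_*>0$ such that, with $K=\lfloor c_*gs\ell^{3/2}\rfloor$, we have $\|p\|_\infty\prec m^{1/20}\|Ap\|$ simultaneously for all $p\in\mathcal T_K$.*

*Proof.* Write the covariance of $Z$ as $\tau^2\varrho(x-x')$ with $\varrho(0)=1$. Since $s\le1$, we have $\tau\asymp gs$. The function $\varrho$ is the characteristic function of a symmetric law on the odd integers. This law has variance $\mathbb Eh_j'^2/\mathbb Eh_j^2\le C$, and by (4) it gives mass at least $c$ to $\pm1$. These constants are absolute.

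Let $S_t$ be the compound Poisson variable with rate $t$ and this step law. Its $\pm1$ steps sum to a difference of two independent Poisson variables with equal means of order $t$. Its other steps are independent of these and sum to $O(\sqrt t)$ with probability at least $\frac12$. Stirling's formula therefore gives
$$\mathbb P(S_t=k)\ge t^{-2}e^{-Ck^2/t}\qquad(t\to\infty,\ k=o(t)).$$

Let $Q_k\ge0$ be the Fourier coefficients of $\mathbb E[\sigma'(Z(x))\sigma'(Z(0))]$. With $t=\tau^2\omega\omega'$,
$$\sigma'(z)=\int_0^\infty\frac{\omega\cos\omega z}{\sinh(\pi\omega/2)}\,d\omega,\qquad \mathbb E[\cos\omega Z(x)\cos\omega'Z(0)]=e^{-\tau^2(\omega-\omega')^2/2}e^{-t}\cosh(t\varrho(x)).$$
For even $k$, the $k$th Fourier coefficient of $e^{-t}\cosh(t\varrho)$ is $\mathbb P(S_t=k)$. Keep only $\omega,\omega'\in[\ell/40,\ell/40+1]$. For even $|k|\le K+1$ and small $c_*$, we obtain
$$Q_k\ge m^{-\pi/40-Cc_*^2-o(1)}\ge m^{-1/10}.$$

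Normalize $\|p\|_\infty=1$. By Lemma 1(d), up to an error $\prec m^{-1/2}$,
$$\|\Lambda_*(\delta_1p)\|^2=\sum_kQ_k\,|\Lambda_*(pe^{ikx})|^2 .$$
Bernstein's inequality gives $|p|\ge\frac12$ on an interval of length $1/K$, so $\mathbb E_x[p^2\cos^2x]\ge cK^{-3}$. By Parseval and (2), the sum of $|\Lambda_*(pe^{ikx})|^2$ over even $|k|\le K+1$ equals this integral with relative error $\prec n^{-1/2}$. Finally, (2) gives $\|Ap-\Lambda_*(\delta_1p)\|\prec m^{-1/2}$. ∎

Take $g_0=\max(4,22/c_*)$. By (5), the frequencies of $p_t$ above $K$ contribute at most $m^{-10}\|t\|$ in $C^1$. Lemma 3 then gives, simultaneously for all $t$,
$$\|p_t\|_\infty\prec m^{1/20}\|Gt\|+m^{-9}\|t\|.\tag{8}$$

#### A.2.3 The Boundary Signal Is Nearly in the Range

**Lemma 4.** *Whp some $t$ satisfies $\|t\|\le e^{2\ell^5}$ and $\|Gt-\delta_2(0)\|\le1/m$.*

*Proof.* We have
$$Ap=\lambda u_2(0)\delta_2(0)p(0)+P_1[R_1\delta_1'p+R_1\delta_1p']+P_2[R_2(\delta_2'-\delta_1)p+R_2\delta_2p'].$$
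On $|\operatorname{Im}x|\le1/\ell$, each $h_j$ is analytic with $|h_j'|=O(\sqrt\ell)$. Gaussian tails and a net give $|z_i'|=O(\ell)$ there. Hence the four coefficients of $p$ and $p'$ are analytic and $\prec1$ on $|\operatorname{Im}x|\le\ell^{-2}$. They are thus within $m^{-10}$ of polynomials with odd frequencies at most $\ell^4$.

Let $\mathcal T=\mathcal T_{\ell^5}$. Let $\mathcal N\subset\mathcal T$ be the subspace defined by
$$P_b[pe^{ikx}]=P_b[p'e^{ikx}]=0\qquad(b=1,2;\ |k|\le\ell^4\text{ odd}).$$
Its codimension is $O(\ell^4)$. Its law is invariant under translations, because the samples are uniform modulo $\pi$.

For an orthonormal basis $(p_i)$ of $\mathcal N$, put $N(x)=\sum_ip_i(x)^2\le\dim\mathcal T$. Invariance gives
$$\mathbb EN(0)=\mathbb E\dim\mathcal N\ge(1-C/\ell)\dim\mathcal T .$$
So whp $N(0)\ge\frac12\dim\mathcal T$. Then $p=\sum_ip_i(0)p_i/N(0)$ has $p(0)=1$ and $\|p\|_\infty\le2$, and
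$$\|Ap-\lambda u_2(0)\delta_2(0)\|\prec m^{-10}.$$

By Lemma 2(a), some real $t$ with $\|t\|\le Cme^{\ell^5}$ makes the Fourier coefficients of $p_t$ and $p$ agree up to frequency $\ell^6$. By (5), $\|p_t-p\|_{C^1}\le m^{-10}$. Finally, $u_2(0)$ is conditionally Gaussian with variance of order $1/m$, so whp $|u_2(0)|\ge1/m$. Divide $t$ by $\lambda u_2(0)$. ∎

**Proof of Theorem 1.** Put $y_0=\delta_2(0)$. For $p\in\mathcal T_K$, Lemma 1(c), (2) and Lemma 3 give
$$|\langle y_0,Ap\rangle|\prec m^{-1/2}\|p\|_\infty\prec m^{-9/20}\|Ap\| .$$
Let $y_1$ be the projection of $y_0$ onto $(A\mathcal T_K)^\perp$. Then $\|y_1-y_0\|\prec m^{-9/20}$. Only frequencies above $K$ contribute to $\langle y_1,Ap_t\rangle$, so $\|G^\top y_1\|\prec m^{-10}$.

Let $\Pi$ project onto the left singular vectors of $G$ with singular value at least $e^{-3\ell^5}$. Lemma 4 gives $\|y_0-\Pi y_0\|\le2/m$. Hence $y=\Pi y_1$ satisfies
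$$\|y-y_0\|\prec m^{-9/20},\qquad \|G^\top y\|\prec m^{-10}.$$

Put $t=U^\top y$. Since $\|G\|_F\prec1$, condition (1) gives $\|t\|=(1+O(1/m))\|y\|$. By (3) and (8), $\|p_t\|_\infty\prec m^{-9}$. Also $t=G^\top\tilde y$ with $\|\tilde y\|\le Ce^{3\ell^5}$. By (3) and (5), $t$ is therefore within $m^{-10}$ of $V$.

Lemma 2(b) now gives $\|1_{J^c}t\|\le Cm^{-c}$. Since $\|v-t\|\prec m^{-9/20}$, the theorem follows. ∎

### A.3 PROOF OF THE GRADIENT LOWER BOUND

We may assume $\varepsilon<1/4$. Write $\eta=\eta_1$, and mark the first and second iterates by $+$ and $++$. Thus
$$w^+=w-\eta D,\qquad W^+=W-\eta U,\qquad a_c^+=a_c-\eta\dot a_c .$$
In this section $C$ depends only on $g$, while $C'$ may also depend on $s,\lambda,\theta$. We take $s$ small, then $\eta$ small, then $m$ large.

Put $\zeta=\mathbb E_x[\sigma(z)\sin x]$. By Lemma 1(d) and stationarity, $\|\zeta\|$ and $\|\mathbb E_x[\sigma(z)\cos x]\|$ have the same limit $b$, and
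$$\big\|\langle\zeta,\sigma(z)\rangle-2b^2\sin x\big\|_{C^1}\prec m^{-1/2}.\tag{9}$$
Here $b>0$, because $\mathbb E[\sigma(Z(x))Z(0)]=\tau^2\varrho(x)\,\mathbb E\sigma'(Z(0))$ has a nonzero first harmonic.

#### A.3.1 The First Step

**Lemma 5.** *With probability at least $1-\theta/2$:*

(a) *The columns $\Gamma_r$ of $m\nabla_w\mathcal L$ have $\|\Gamma_r\|\ge g/4$. Moreover $\|D\|_8\le C$ and $\|D\|_\infty\le C\sqrt\ell$, and $D$ is within $o(1)$ in RMS of a matrix independent of $a_2$.*

(b) *$\dot a_2=\bar\Lambda(\sigma(z))$ for a functional with $|\bar\Lambda\phi|\le C'\|\phi\|_{C^1}$. Also $\|a_c^+\|_\infty\prec1$ and $\|a_2^+\|_8\le3$.*

(c) *With $\Delta z=z^+-z$, uniformly in $x$ and $y\in\mathbb R^m$,*
$$\|\Delta z\|+\|\Delta z'\|+|u_c^+|+|R_2^+|\le C\eta,\qquad \|\langle y,\sigma(z^+)-\sigma(z)\rangle\|_{C^1}\le C\eta\|y\|_4 .$$

*Proof.* (a) By (2), up to $o(1)$ in every entry,
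$$\Gamma_r=-\mathbb E_x[\cos x\;e_r(x)\;\beta_1\odot\sigma'(we)] .$$
This expression does not involve $a_2$. By Lemma 1(a), $\|\beta_1\odot\sigma'(we)-W^\top a_1\|\le Cs$. Also $\|W^\top a_1\|\to g$, and $\mathbb E_x[e_r\cos x]=1/(2\sqrt2)$ for both $r$. This bounds $\|\Gamma_r\|$ from below, and Lemma 1(a) then bounds $D$.

(b) Given everything except $a_2$, the number $\Lambda_2(\sin)=P_2[R_2\cos x]$ is Gaussian with variance
$$\|P_2[\sigma(z)'\cos x]\|^2/m=(b^2+o(1))/m .$$
This and Markov's inequality show that, with probability at least $1-\theta/3$,
$$|\Lambda_2(\sin)|\ge\frac1{C'\sqrt m},\qquad P_2|R_2|+\lambda|u_2(0)|\le\frac{C'}{\sqrt m}.$$
Pairing with $\zeta$ and using (9) gives $\|\Lambda_2\sigma(z)\|\ge1/(C'\sqrt m)$, for a larger $C'$. Set $\bar\Lambda=\Lambda_2/\|\Lambda_2\sigma(z)\|$. Lemma 1 gives $\|\dot a_2\|_8\le C'$ and $\|\dot a_2\|_\infty\prec1$. The normalizer of $\dot a_1$ tends to $b$ by (2), so $\|\dot a_1\|_\infty\prec1$ too.

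(c) The chain rule gives
$$\|h^+-h\|+\|(h^+-h)'\|\le C\eta(1+\|D\|_4\|w\|_4).$$
This bounds $\Delta z=W(h^+-h)-\eta Uh^+$ and its derivative. Entrywise,
$$|(\sigma(z^+)-\sigma(z))'|\le|\Delta z'|+|z'||\Delta z| ,$$
which gives the bound involving $y$. Take $y=a_c$ and use Lemma 1(c) to bound $u_c^+$ and $R_2^+$. ∎

From now on we work on this event, discarding only events of probability $o(1)$.

For a periodic vector function $\phi$, let $[\phi]$ be the RMS norm of the vector $(\sup_x|\phi_j(x)|)_j$. Suppose that $\sup_x\|\phi\|\le\epsilon$ and that $\phi$ is $\frac34$-Hölder in RMS with constant $H$. Then
$$[\phi]\le\sum_k\|\hat\phi_k\|\le\epsilon+C\sum_{i\ge0}2^{i/2}\min(\epsilon,H2^{-3i/4})\le C(\epsilon+\epsilon^{1/3}H^{2/3}).\tag{10}$$
The middle step is Bernstein's classical argument: apply Cauchy–Schwarz and Parseval on each dyadic block of frequencies. Hölder's inequality also gives, for any vectors $a,z_1,z_2$,
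$$\|a\odot(\sigma'(z_1)-\sigma'(z_2))\|\le\|a\|_8\|z_1-z_2\|^{3/4}.\tag{11}$$

**Lemma 6.** $[1_J(\beta_2^++\eta v)]\le\eta/100$.

*Proof.* With $\phi=a_2^+\odot(\sigma'(z^+)-\sigma'(z))$, we have
$$\beta_2^++\eta v=W^\top(a_2^+\odot\sigma'(z))+W^\top\phi-\eta U^\top(\delta_2^+-\delta_2(0)).$$

The first term has entries $\prec1$, by Lemmas 1(b) and 5(b). Its restriction to $J$ contributes $o(1)$.

For the second term, we use Chevet's inequality (Vershynin, 2018). It bounds the expected unnormalized $\ell_2\to\ell_4$ norm of an $m\times|J|$ standard Gaussian matrix by $O(m^{1/4}+|J|^{1/2})$. Since $J$ is independent of $W$, Gaussian concentration and duality give
$$\|1_JW^\top y\|\le C\|y\|_{4/3}\quad\text{for all }y .$$
Using $\sigma'=1-\sigma^2$, we have entrywise
$$|\phi|+|\phi'|\le C|a_2^+|\,\big(|\sigma(z)|+|\sigma(z^+)|+|z'|\big)\,\big(|\Delta z|+|\Delta z'|\big).$$
Since $\|\sigma(y)\|_8\le\|y\|^{1/4}$, the middle factor has $8$-norm at most $C(s+\eta)^{1/4}$. Hölder's inequality with exponents $8,8,2$ and (10) give $[1_JW^\top\phi]\le C\eta(s+\eta)^{1/4}$.

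For the third term, (11) shows that $\delta_2^+-\delta_2(0)$ has norm at most $C(s+\eta)^{3/4}$ and Hölder constant at most $C$. By (10), this term also contributes at most $C\eta(s+\eta)^{1/4}$. ∎

Call $\|1_Sv\|^2$ the *mass* of a set $S$ of neurons. By Theorem 1, $J$ has mass at least $0.9$ when $s$ is small. Call $j\in J$ *good* if
$$|v_j|\ge m^{1/2-\varepsilon},\qquad \sup_x|\beta^+_{2,j}(x)+\eta v_j|\le\eta|v_j|/4 .$$
The first condition removes mass $o(1)$. By Lemma 6, the second removes mass less than $0.01$. So the good neurons have mass at least $0.8$. By Lemma 5(a), they also satisfy
$$\tfrac12s\sqrt\ell\le|w_j^+|\le\tfrac52s\sqrt\ell .\tag{12}$$

**Proof of Theorem 2, part 1.** Take a good $j$. Then $\min_x|\beta_{2,j}^+|\ge\frac34\eta m^{1/2-\varepsilon}$.

Choose $x$ with $w_j^+\cdot e(x)=\pm1$. Let $\Delta$ change only $w_j$, by $\sqrt m\,e(x)$. Then $\|\Delta\|_{\rm block}\le1$, and
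$$\nabla^2u_2^+(x)[\Delta,\Delta]=\beta^+_{2,j}(x)\,\sigma''(\pm1)+\sigma'(1)^2\sum_ia^+_{2,i}\,\sigma''(z_i^+)\,(W^+_{ij})^2 .$$
The sum is $\prec1$, and $\sigma''(\pm1)\ne0$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

#### A.3.2 The Second Step

The second gradient sees these neurons only if the second residual is no longer negligible.

**Lemma 7.** *The set $X=\{x\in[0,\pi]:|R_2^+(x)|\ge\eta/2\}$ has measure at least $1/C$.*

*Proof.* The remainder in the linearization of $\sigma$ is at most $C|\Delta|^{3/2}$ for an increment $\Delta$. Since $\|a_c\|_4+\|\beta_c\|_4\le C$,
$$u_c^+-u_c=-\eta\big(\langle\dot a_c,\sigma(z)\rangle+\langle\delta_c,Uh\rangle+\langle\beta_c\odot\sigma'(we),De\rangle\big)+O(\eta^{3/2}).$$

Take $c=2$ and integrate against $\sin x$. By (2), (3) and Lemma 1(c), $\|G^\top\delta_2(x)\|\prec m^{-1/2}$. Applying (8) to $U^\top\delta_2(x)$ shows that the middle term is $o(1)$. By Lemma 5(a), the integral of the last term is $o(1)$ plus a conditionally centered Gaussian of variance $O(1/m)$. Hence
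$$\mathbb E_x[u_2^+\sin x]\le\eta b+C\eta^{3/2}+o(1).$$

Now take $c=1$. By (2), the loss gradient in $(w,W,a_1)$ equals $-\nabla\mathbb E_x[u_1\cos x]$ up to $o(1)$ in the dual norm. Therefore
$$\mathbb E_x[u_1^+\cos x]=\eta\big(b+\operatorname{tr}(G^\top U)+\|\Gamma_1\|+\|\Gamma_2\|\big)+O(\eta^{3/2})+o(1).$$
The trace is nonnegative, and $\|\Gamma_1\|+\|\Gamma_2\|\ge2$. Integrating by parts,
$$\mathbb E_x[R_2^+\cos x]=\mathbb E_x[u_2^+\sin x]-\mathbb E_x[u_1^+\cos x]\le-\eta .\tag{13}$$
Since $|R_2^+|\le C\eta$, the lemma follows. ∎

**Proof of Theorem 2, part 2.** We may assume $\varepsilon<\nu/2$. Condition on the first step.

*Step 1: most of the good mass receives a large update.* Fix a good $j$ and put $S_j(x)=\sigma'(w_j^+\cdot e(x))$. By (12), $S_j\ge e^{-5\sqrt\ell}$. Given the new sample for the first equation, $m$ times row $j$ of the second direction is a fixed vector plus $P_2[\chi_j]$, where
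$$\chi_j=R_2^+\big((\beta^+_{2,j}S_je)'-\beta^+_{1,j}S_je\big).$$
Since $e\perp e'$, on $X$ we have
$$|\chi_j\cdot e'|=|R_2^+\beta^+_{2,j}|S_j\asymp|v_j|S_j ,$$
with constants independent of $m$ and $j$.

Put $t_j=|v_j|e^{-6\sqrt\ell}$. We claim that no disc of radius $t_j$ contains $\chi_j(x)$ for half of $X$. If such a disc had center $\xi$, then $|\xi\cdot e'|\asymp|v_j|S_j$ on that half. After removing a short arc around the zero of $\xi\cdot e'$, the function $S_j$ would vary by a bounded factor on a quarter of $X$. On that set, $|w_j^+\cdot e|$ would lie in an interval of bounded length. Such a set has measure $O(|w_j^+|^{-1/2})=o(1)$, which contradicts Lemma 7.

Consequently, for some fixed $c>0$, one coordinate of $\chi_j$ gives probability at most $1-c$ to every interval of length $t_j$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of $n$ independent copies of such a variable gives probability $O(L/(t_j\sqrt{cn}))$ to every interval of length $L\ge t_j$. Take $L=2t_j\sqrt n/\ell$. With probability $1-O(1/\ell)$, the row above has length at least $t_j/(\ell\sqrt n)$.

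On the same scale, the column normalizers are $\prec1$. Indeed, the residuals are bounded, $\|w^+\|_\infty\prec1$, and $\|(\beta_c^+)'\|\le C\|a_c^+\|_\infty\prec1$. By Markov's inequality, whp a set of good neurons of mass at least $0.7$ satisfies
$$|w_j^{++}|\ge m^{(1-\nu)/2-\varepsilon-o(1)} .\tag{14}$$

*Step 2: the last-layer update is nearly bounded.* Up to an RMS error $\prec m^{-\nu/2}$, $m$ times the second direction for $a_2$ is
$$\bar y=\mathbb E_x[R_2^+\sigma(z^+)']+\lambda u_2^+(0)\sigma(z^+(0)).$$
The error consists of a sampling term with mean square $O(1/n)$ and a momentum term $\prec m^{-1/2}$.

Pair $\bar y$ with $\zeta$. By (9), Lemma 5(c) and (13),
$$\|\bar y\|\ge|\langle\zeta,\bar y\rangle|\ge2b^2\eta-C'\eta^2-o(1)\ge b^2\eta .$$
Integration by parts gives $\|\bar y\|_\infty\le\mathbb E_x|(R_2^+)'|+C'$. To bound this, use $|\sigma''|\le2\sigma'$ and
$$\mathbb E_x\big[\sigma'(z_i^+)\,((z_i^+)')^2\big]=-\mathbb E_x\big[\sigma(z_i^+)\,(z_i^+)''\big].$$
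These give $\mathbb E_x|(u_2^+)''|\le3\|a_2^+\|\sup_x\|(z^+)''\|\le C$, since $\|w^+\|_4\le C$. Also $|(u_1^+)'|\le C$. Thus $\|\bar y\|_\infty\le C'$, and
$$a_2^{++}=\bar a+r,\qquad \|\bar a-a_2^+\|_\infty\le C'\eta_2/\eta,\qquad \|r\|\prec m^{-\nu/2}.$$

*Step 3: the backward signal survives.* Put $\bar\beta=(W^{++})^\top(\bar a\odot\sigma'(z^{++}))$. The norms of the updates give $\|z^{++}-z^+\|\le C\eta_2$ and $\|(z^{++})'\|\le C$. By (11), for small $\eta_2$, the difference $\bar\beta-\beta_2^+$ has norm at most $C'\eta_2^{3/4}/\eta$ and Hölder constant at most $C$. By (10), we can fix $\eta_2$ so small that $[\bar\beta-\beta_2^+]\le\eta/100$.

The vector $r$ changes each entry of the backward signal by $\prec m^{(1-\nu)/2}$, which is $o(m^{1/2-\varepsilon})$. Combining this with Lemma 6, all good neurons outside a set of mass $0.01$ satisfy
$$\tfrac12\eta|v_j|\le|\beta_{2,j}^{++}(x)|\le\tfrac32\eta|v_j|\qquad\text{for all }x.\tag{15}$$

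*Step 4: the gradient is large.* Choose $j$ satisfying both (14) and (15), and put
$$F(x)=\beta^{++}_{2,j}(x)\,\sigma'(w_j^{++}\cdot e(x)).$$
At a zero of $w_j^{++}\cdot e$ we have $|F|\ge\eta|v_j|/2$. Within distance $O(1/|w_j^{++}|)$ there is a point where $|w_j^{++}\cdot e|=3$, and there $|F|\le\eta|v_j|/50$. By the mean value theorem, $|F'(x)|\ge c\eta|v_j||w_j^{++}|$ at some $x$. By periodicity we may take $x\in[0,\pi]$.

At the second iterate, $m\nabla_{w_j}u_2'=(Fe)'$. The perturbation $\sqrt m\,e(x)$ of $w_j$ has block norm at most one, so
$$\|\nabla_\Theta u_2'(x)\|_{{\rm block},*}\ge|F'(x)|/\sqrt m\ge m^{(1-\nu)/2-2\varepsilon-o(1)} .$$
Since $\varepsilon$ is arbitrary, this and (14) prove the theorem. ∎

## B ADDITIONAL DETAILS ON NEWTON–SCHULZ

Apply the iteration of [SL] to $G/\|G\|_F$. It maps each singular value by
$$q(t)=2t-\tfrac32t^3+\tfrac12t^5 .$$
This polynomial preserves $[0,1.01]$ and satisfies $q(t)\ge1.2t$ on $[0,0.8]$. On $[0.8,1.01]$ it fixes $1$ and has $|q'|\le\frac12$. Hence (1) holds after $\ell^7$ or more steps, for large $m$.

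Some growth in the number of steps is necessary for Theorem 1. Since $q(t)\le2t$, after $N$ steps
$$\|U^\top\delta_2(0)\|\le2^N\,\frac{\|G^\top\delta_2(0)\|}{\|G\|_F}\prec2^Nm^{-1/2}.$$
Here $\|G\|_F$ is bounded below. Indeed, for $t=\mathbb E_x[h\cos x]$, the function $p_t$ tends to a positive multiple of $\cos x$, and the proof of Lemma 3 gives $\|A\cos\|^2\ge Q_0/4-o(1)$. The conclusion of Theorem 1 therefore requires $N\ge(\frac12-o(1))\log_2m$.
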